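# Prescribed Scalings on the Central Path, and Sharp Bounds for Partial Updating at Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract** - The operation count of Monteiro and Adler rests on one property of their iterates: the logarithms of the scalings $x_i/z_i$ move by $O(1)$ in Euclidean norm per iteration. We prove a converse. Take any sequence of $O(n)$ positive vectors in $\mathbb R^n$ with this property and with entries in a fixed range (a slow drift is also allowed). It occurs exactly among the scalings on the central path of a linear program with $O(n)$ variables and real data, with consecutive terms $O(1)$ iterations apart. Up to scalar factors, it can also be replayed back and forth exponentially many times.

We deduce the worst-case cost of maintaining a preconditioner of bounded condition number for the normal matrix while the barrier parameter falls by a factor $e^T$. If a change of rank $r$ costs $\varphi(r)$, with $\varphi$ concave and nondecreasing, this cost is $\Theta\big(T\sqrt n\,(\sum_{r\le n}\varphi(r)^2/r^2)^{1/2}\big)$ for $2\le T\le 2^n$. If corrections of rank $r\le n$ are free, then $\Theta(T\sqrt{n/r})$ factorizations are needed for $1\le T\le\sqrt{rn}$, even when all of them may be stored and reused.

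**Key Words** - Interior-point methods, Linear programming, Central path, Partial updating, Inverse maintenance, Lower bounds.

## 1. Introduction

Path-following algorithms for the problem

$$(P)\qquad \min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ \ x\ge0$$

spend most of their time on the normal matrix $ADA^T$. Here $D$ is the diagonal matrix of the *scalings* $d_i=x_i/z_i$, and $z$ is the dual slack. Karmarkar [10] observed that an entry of $D$ need be corrected only after it has changed by a constant factor. Following Gonzaga [7], Monteiro and Adler [13] used this device in a primal-dual algorithm. They showed that $\ln d$ moves by $O(1)$ in Euclidean norm at each iteration, and concluded that $O(\sqrt n)$ rank-one updates per iteration suffice on average.

Later data structures, such as those of Lee and Sidford [11], Cohen, Lee and Song [4] and van den Brand [3], are likewise designed for arbitrary stable sequences of scalings. A central path, however, is an algebraic curve subject to many identities. Its scalings might be far more regular than an arbitrary stable sequence, and a better updating scheme might exploit this.

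The known hard instances exhibit particular behaviors. Deza, Nematollahi and Terlaky [5] and Mut and Terlaky [14] bend the path along a Klee-Minty cube by repeating constraints, and nearly match the iteration bound. Allamigeon, Benchimol, Gaubert and Joswig [1] obtain exponentially many oscillations. Gilbert, Gonzaga and Karas [6] construct irregular paths for nonlinear objectives. We know of no earlier result that prescribes the scalings of a linear program at the speed allowed by the analysis. The closest in spirit is the theorem of Greenbaum, Pták and Strakoš [8] on the convergence curves of GMRES.

We show that every stable sequence of length $O(n)$ and of moderate growth is realized exactly by a linear program with $O(n)$ variables. A lower bound for updating schemes can therefore be proved by writing down a sequence of vectors. We obtain two such bounds, each with a matching upper bound:

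- The first holds for every concave cost of a low-rank change. It shows that both operation counts of [13], with and without partial updating, are sharp for their cost models.
- The second gives the trade-off between the number of factorizations and the rank of the corrections applied to them. This trade-off underlies the term $n^{2.5-\alpha/2}$ in [4].

These bounds concern schemes that keep a preconditioner of bounded condition number all along the path. They do not bound the time needed to solve $(P)$. In particular, they do not cover Anstreicher's algorithm [2], whose condition number grows with $n$, or the long-step algorithm of Jiang, Kyng and Zöcklein [9].

Section 2 collects facts about the central path. Section 3 describes the construction, and section 4 proves it correct. Section 5 shows how to repeat a piece of a path. Section 6 contains the bounds for updating schemes, and section 7 discusses limitations and quadratic programming.

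## 2. Theoretical Background

From now on $(P)$ has $N$ variables, and $n$ is reserved for the size parameter of our examples. The dual constraints are $A^Ty+z=c$, $z\ge0$. Logarithms of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm. All our linear programs satisfy the following.

**Assumption 2.1:** The primal and the dual have feasible points with $x>0$ and $z>0$, and $A$ has full row rank.

For each $\mu>0$ there is then a unique feasible pair $x(\mu),z(\mu)$ with $x_i(\mu)z_i(\mu)=\mu$ for all $i$. We write

$$d_i(\mu)=x_i(\mu)/z_i(\mu),\qquad D(\mu)=\operatorname{diag}d(\mu),\qquad H(\mu)=AD(\mu)A^T .$$

The next facts are known consequences of orthogonality; compare [15, 16].

**Proposition 2.2:** *Let $\mu>\mu'>0$.*

(a) $\ \|\ln d(\mu)-\ln d(\mu')\|\le\sqrt N\,\ln(\mu/\mu')$.

(b) $\ \sum_i\cosh\big(\tfrac12\ln\frac{d_i(\mu)}{d_i(\mu')}\big)=N\cosh\big(\tfrac12\ln\frac\mu{\mu'}\big)$. *Hence* $|\ln d_i(\mu)-\ln d_i(\mu')|\le2\ln(2N)+\ln(\mu/\mu')$.

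(c) *If $(x,z)$ is feasible and $\sum_i(x_iz_i-\mu)^2\le(0.1\mu)^2$, then its scalings satisfy $\|\ln d-\ln d(\mu)\|\le0.11$.*

*Proof:* Let $u$ and $v$ be the derivatives of $\ln x(\mu)$ and $\ln z(\mu)$ with respect to $\ln\mu$. Then $u_i+v_i=1$ and $u^Tv=0$, so $\|u-v\|=\sqrt N$. This gives (a). Part (b) is the identity $(x(\mu)-x(\mu'))^T(z(\mu)-z(\mu'))=0$ divided by $2\sqrt{\mu\mu'}$.

For (c), put $x_iz_i=\mu w_i^2$ with $w_i>0$, and $\eta_i=\frac12\ln(d_i/d_i(\mu))$. The identity $(x-x(\mu))^T(z-z(\mu))=0$ reads
$$\sum_i2w_i(\cosh\eta_i-1)=\sum_i(w_i-1)^2 .$$
Therefore $\sqrt{0.9}\,\|\eta\|^2\le0.01/(1+\sqrt{0.9})^2$, and $2\|\eta\|\le0.11$. ∎

Orthogonality is also sufficient for points to lie on a central path. For a sequence $x^0,\dots,x^K$ we write $\Delta x^k=x^k-x^{k-1}$.

**Proposition 2.3:** *Let $x^k,z^k\in\mathbb R^N$ be positive, with $x_i^kz_i^k=\mu_k$ for all $i$ and $k=0,\dots,K$. Let $A$ have full row rank, with every $\Delta x^k$ in its kernel and every $\Delta z^k$ in its row space. Then the problem with $b=Ax^0$ and $c=z^0$ satisfies assumption 2.1, and $x(\mu_k)=x^k$, $z(\mu_k)=z^k$.*

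*Proof:* Each pair $(x^k,z^k)$ is strictly feasible and has all its products equal to $\mu_k$. ∎

## 3. The Construction

We are given numbers $0<h\le1$, $\beta\ge0$ and $R\ge1$, and positive vectors $d^0,\dots,d^K\in\mathbb R^n$ with $K\ge1$, such that

$$\|\ln d^k-\ln d^{k-1}\|\le\beta\qquad(1\le k\le K),\tag{3.1}$$

$$|\ln d_i^k-\ln d_i^l|\le2\ln R+\tfrac12h|k-l|\qquad(\text{all }i,k,l).\tag{3.2}$$

We want $d^k$ to appear among the scalings at $\mu_k=e^{-hk}$. By proposition 2.2, conditions of both types are necessary: (3.1) with $\beta=h\sqrt N$, and (3.2) with $R=2N$ and without the factor $\frac12$.

We are also given a matrix $B$ of full row rank with $n$ columns. We want $BD^kB^T$, where $D^k=\operatorname{diag}d^k$, to appear in the normal matrix.

By proposition 2.3, the task is to append coordinates until all $K^2$ inner products $(\Delta x^k)^T\Delta z^l$ vanish. We first append many slowly moving coordinates. They make every inner product positive and nearly independent of the given sequence. We then append $K$ *switches*. Switch $j$ is a variable in $(0,1)$ that passes from almost $0$ to almost $1$ during step $j$, and its dual slacks cancel row $j$ of the matrix of inner products.

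Let $\psi:\mathbb R\to(0,1)$ be the inverse of the decreasing function $u\mapsto 1/u-1/(1-u)$. Put

$$p_k=\mu_k^{1/4},\qquad q_k=\mu_k^{3/4},\qquad \omega_{kl}=p_kq_l+q_kp_l .$$

**Construction 3.1:**

*Step 0)* Set
$$M=\big\lceil32R(n+\beta^2/h^2)+12800(K+h^{-2})\big\rceil,\qquad C=M(e^{h/4}-1)(e^{3h/4}-1).$$

*Step 1)* Take two copies of the $n$ coordinates
$$x_i^k=(\mu_kd_i^k)^{1/2},\qquad z_i^k=(\mu_k/d_i^k)^{1/2}.$$

*Step 2)* Append $M$ coordinates with $(x^k,z^k)=(p_k,q_k)$ and $M$ coordinates with $(x^k,z^k)=(q_k,p_k)$.

*Step 3)* Choose a $K\times K$ matrix $Y$ in the box
$$\mathcal Y=\{Y:\ \tfrac12C\omega_{jl}\le Y_{jl}\le\tfrac32C\omega_{jl},\ \ 1\le j,l\le K\}.$$
For $j=1,\dots,K$ define $\rho_j^0,\dots,\rho_j^K$ by
$$\rho_j^{j-1}=\tfrac12Y_{jj},\qquad\rho_j^l=\rho_j^{l-1}-Y_{jl}\quad(1\le l\le K),\tag{3.3}$$
and put $u_j^k=\psi(\rho_j^k/\mu_k)$. Append the two coordinates
$$(x^k,z^k)=\big(u_j^k,\ \mu_k/u_j^k\big)\qquad\text{and}\qquad(x^k,z^k)=\big(1-u_j^k,\ \mu_k/(1-u_j^k)\big).$$

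*Step 4)* Let the rows of $A$ be those of $[\,B\ \ {-B}\ \ 0\,]$, followed by a basis of the span of $\Delta z^1,\dots,\Delta z^K$. Set $b=Ax^0$ and $c=z^0$.

The resulting problem has $N=2n+2M+2K$ variables. Only the choice of $Y$ remains open.

## 4. Realization Results

We first state the theorem and draw two conclusions. Its proof occupies the rest of the section.

**Theorem 4.1:** *Let $0<h\le1$, and let $d^0,\dots,d^K$ satisfy (3.1) and (3.2). For some $Y\in\mathcal Y$, construction 3.1 gives a linear program with real data that satisfies assumption 2.1 and has the following properties.*

(a) *Its number of variables is $N\le66R(n+\beta^2/h^2)+26000(K+h^{-2})$.*

(b) *$d_i(e^{-hk})=d_i^k$ for $i=1,\dots,n$ and $k=0,\dots,K$.*

(c) *$H(e^{-hk})$ is block diagonal with leading block $2BD^kB^T$. The corresponding entries of $b$ are zero.*

The algorithm of [13] multiplies $\mu$ by $1-0.1/\sqrt N$ at each iteration. Taking $h=1/\sqrt n$ gives the announced converse of its stability estimate.

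**Corollary 4.2:** *Fix $R\ge1$ and $\beta\ge0$. Every sequence $d^0,\dots,d^K\in[1/R,R]^n$ with $K=O(n)$ that satisfies (3.1) is formed by the first $n$ scalings at $K+1$ points of the central path of a linear program with $O(n)$ variables. The algorithm of [13] takes $O(1)$ iterations to pass from each of these parameter values to the next.*

The length $K=O(n)$ cannot be increased.

**Proposition 4.3:** *Let $\beta>0$. For almost every sequence satisfying (3.1) and (3.2), any linear program with property (b) of theorem 4.1 has $N^2/4+N\ge n(K+1)$.*

*Proof:* The scalings along the path are smooth functions of the kernel of $A$ and of the vector $d(1)$. For given $N$, these data range over finitely many manifolds of dimension at most $N^2/4+N$. If this number is less than $n(K+1)$, the realizable sequences form a null set. The sequences satisfying (3.1) and (3.2) contain an open subset of $\mathbb R^{n(K+1)}$. ∎

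To prove theorem 4.1, we compute the inner products $(\Delta x^k)^T\Delta z^l$ for $1\le k,l\le K$. Let $G_{kl}$ be the contribution of step 1. The contribution of step 2 is $C\omega_{kl}$. The two dual coordinates of switch $j$ differ by $\rho_j^k$, so this switch contributes $\Delta u_j^k\,\Delta\rho_j^l=-\Delta u_j^k\,Y_{jl}$.

Define the $K\times K$ matrix $E=E(Y)$ by
$$E_{kk}=1-\Delta u_k^k,\qquad E_{kj}=-\Delta u_j^k\quad(j\ne k).$$
Then all the inner products vanish if and only if

$$Y=C\omega+G+E(Y)\,Y.\tag{4.1}$$

The next two lemmas bound the last two terms.

**Lemma 4.4:** $\ |G_{kl}|\le3R(\beta^2+nh^2)\,\omega_{kl}$.

*Proof:* For a coordinate of step 1, condition (3.2) gives
$$x_i^kz_i^l\le R\sqrt{\mu_k\mu_l}\;e^{h|k-l|/4}=R\max(p_kq_l,\,q_kp_l)\le R\,\omega_{kl}.$$
Lowering $k$, $l$ or both by one multiplies $\omega_{kl}$ by at most $e^h<3$. Also $|\Delta x_i^k|\le\max(x_i^{k-1},x_i^k)\,|\Delta\ln x_i^k|$, and likewise for $z$. Hence
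$$|\Delta x_i^k\,\Delta z_i^l|\le3R\,\omega_{kl}\,|\Delta\ln x_i^k|\,|\Delta\ln z_i^l| .$$
On one copy of the $n$ coordinates, (3.1) bounds the norms of $\Delta\ln x^k$ and $\Delta\ln z^l$ by $(\beta+h\sqrt n)/2$. By the Cauchy-Schwarz inequality, each copy contributes at most $\frac32R(\beta^2+nh^2)\omega_{kl}$ in absolute value. ∎

**Lemma 4.5:** *For every $Y\in\mathcal Y$, $\ |(E(Y)Y)_{kl}|\le1200(1+Kh^2)\,\omega_{kl}$.*

*Proof:* We have $\psi(-t)=1-\psi(t)$, and $\psi(t)\le1/t$ for $t>0$. If $u=\psi(t)$, then $1/|\psi'(t)|=u^{-2}+(1-u)^{-2}\ge t^2$. Therefore
$$|\psi(t)-\psi(t')|\le|1/t-1/t'|\qquad\text{whenever }tt'>0.\tag{4.2}$$
The definition of $\omega$ gives
$$\omega_{jl}\ge e^{-h|l-k|}\,\omega_{jk},\qquad\qquad\mu_k\,\omega_{jl}\le\omega_{jk}\,\omega_{kl}.\tag{4.3}$$
The second inequality follows by expanding the product and using $p_kq_k=\mu_k$.

We begin with the diagonal of $E$. Since $\rho_k^{k-1}=-\rho_k^k=Y_{kk}/2$ and $\mu_{k-1}\le3\mu_k$,
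$$0\le E_{kk}=u_k^{k-1}+(1-u_k^k)\le\frac{2(\mu_{k-1}+\mu_k)}{Y_{kk}}\le\frac{16\,\mu_k}{C\omega_{kk}}.\tag{4.4}$$

Now let $j\ne k$, and put $m=|j-k|$ and $\eta=h+1/m$. By (3.3), the numbers $\rho_j^{k-1}$ and $\rho_j^k$ have the same sign. Let $\rho$ be the smaller of their absolute values. Then $\rho\ge\frac12\sum_lY_{jl}$, where $l$ runs over $j,\dots,k-1$ if $j<k$, and over $k+1,\dots,j$ if $j>k$. In both cases $|l-k|$ takes the values $1,\dots,m$.

We use (4.3), together with $e^h-1\le2h$ and $1-e^{-t}\ge t/(1+t)$, to get
$$\rho\ \ge\ \frac{C\omega_{jk}}4\cdot\frac{1-e^{-hm}}{e^h-1}\ \ge\ \frac{C\omega_{jk}}{8\eta}.$$
By (4.2),
$$|E_{kj}|\le\Big|\frac{\mu_{k-1}}{\rho_j^{k-1}}-\frac{\mu_k}{\rho_j^k}\Big|\le\frac{2h\mu_k}{\rho}+\frac{\mu_kY_{jk}}{\rho^2}\le\frac{(16+96)\,\eta^2\mu_k}{C\omega_{jk}}.\tag{4.5}$$

We have $\eta^2\le2(h^2+m^{-2})$, and each value of $m$ occurs at most twice. So (4.4) and (4.5) yield
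$$\sum_j|E_{kj}|\,\frac{\omega_{jk}}{\mu_k}\le\frac{16+224(Kh^2+\pi^2/3)}{C}\le\frac{800(1+Kh^2)}{C}.$$
Finally, (4.3) gives $Y_{jl}\le\frac32C\omega_{kl}\cdot\omega_{jk}/\mu_k$. Multiplying by $|E_{kj}|$ and summing over $j$ proves the lemma. ∎

*Proof of theorem 4.1:* By step 0,
$$C\ge\tfrac3{16}Mh^2\ge6R(\beta^2+nh^2)+2400(1+Kh^2).$$
Lemmas 4.4 and 4.5 then give $|(G+E(Y)Y)_{kl}|\le\frac12C\omega_{kl}$ on $\mathcal Y$. The right-hand side of (4.1) is thus a continuous map of $\mathcal Y$ into itself. Brouwer's theorem provides a solution of (4.1), which we use in step 3.

Every $\Delta x^k$ is now orthogonal to every $\Delta z^l$. All these vectors agree on the two copies of step 1, so they are also orthogonal to the rows of $[\,B\ \ {-B}\ \ 0\,]$. Hence $A$ has full row rank, and proposition 2.3 gives (b).

The scalings at $\mu_k$ also agree on the two copies. So the off-diagonal block of $H(\mu_k)$ vanishes, and the leading block is $2BD^kB^T$. Since $[\,B\ \ {-B}\ \ 0\,]x^0=0$, we have (c). Part (a) follows from $N=2n+2M+2K$. ∎

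## 5. Repeating a Piece of the Path

By proposition 4.3, long sequences cannot be prescribed freely. They can be obtained by repetition. We homogenize a given problem and attach it to the doubling recurrence of [1].

Say that a continuous function *crosses* an interval $I$ on an interval $J$ if its image of $J$ contains $I$.

**Theorem 5.1:** *Let $(P)$ have $N$ variables, let $T>0$, and let $s$ be an integer with $1\le s\le N$. There is a linear program $(P')$ with at most $8N$ variables, satisfying assumption 2.1, with the following properties.*

(a) *Its variables include a vector $x\in\mathbb R^N$ and a scalar $u_s$. Its equations include $Ax-u_sb=0$.*

(b) *At its central point with parameter $\nu$, the scalings of $x$ are a positive multiple of $d(\mu(\nu))$. Here $d$ refers to $(P)$, and $\mu(\nu)$ is continuous.*

(c) *The range $-2^{s+1}(T+5)\le\ln\nu\le0$ contains $2^s$ intervals with disjoint interiors, on each of which $\mu(\nu)$ crosses $[e^{-T},1]$.*

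*Proof:* Let $x^*,z^*$ be optimal for $(P)$ and its dual. Put $a_j=2^{s-j}(T+4)-1$, so that $a_{j-1}=2a_j+1$. With the constant $u_0=1$, problem $(P')$ minimizes $v_0$ over nonnegative variables subject to

$$u_j\le u_{j-1},\qquad u_j\le v_{j-1},\qquad v_j=e^{-a_j-1}(u_{j-1}+v_{j-1})\qquad(1\le j\le s),$$
$$Ax=u_sb,\qquad t+(z^*)^Tx/N=v_s .$$

We introduce slacks for the inequalities. We also add equal copies of $v_0$, $u_s$ and $t$ until each of the three occurs $N$ times. The number of variables is $N'\le4N+4s\le8N$.

The problem is strictly feasible: take $u_s$ small and $x=u_sx(1)$. Its level sets are bounded, because $z(1)>0$ and $z(1)^Tx-(z^*)^Tx$ is a fixed multiple of $u_s$. Hence its dual is strictly feasible. We discard any redundant equations other than those in (a), and assumption 2.1 holds. Let $w$ be the central point with parameter $\nu$.

*Property (b).* Fix all variables except $x$ and the copies of $t$. Then $w$ maximizes $\sum_i\ln x_i+N\ln t$ under the last two constraints. The optimality conditions say that the vector $(t/x_i)_i$ lies in $z^*$ plus the row space of $A$. It is therefore a dual slack of $(P)$, while $x/u_s$ is feasible for $(P)$. Hence $x=u_s\,x(\mu)$ with $\mu=\mu(\nu)=t/u_s$. The scalings $x_i^2/\nu$ are proportional to $d_i(\mu)=x_i(\mu)^2/\mu$.

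*Location of $\mu(\nu)$.* Put $U_0=1$, $V_0=v_0$, and
$$U_j=\min(U_{j-1},V_{j-1}),\qquad V_j=e^{-a_j-1}(U_{j-1}+V_{j-1}).$$
By induction, $u_s\le U_s$ and $t\le v_s\le V_s$.

The point $w'$ given by $u_j=U_j$, $v_j=V_j$, $x=U_sx^*$ and $t=V_s$ is feasible and has the same cost as $w$. The dual slack at $w$ is $(\nu/w_i)_i$, so $\sum_iw_i'/w_i=N'$. Since $u_s$ and $t$ occur $N$ times each, $U_s\le8u_s$ and $V_s\le8t$. With $\ell_j=\ln(V_j/U_j)$, this gives
$$|\ln\mu(\nu)-\ell_s|\le\ln8<3.\tag{5.1}$$

*Location of $v_0$.* The optimal value of $(P')$ is zero, so $v_0\le N'\nu\le8N\nu$. Raising $v_0$ with $x$ and the $u_j$ fixed is a feasible direction along which no variable decreases. Pairing this direction with the dual slack gives $1\ge N\nu/v_0$. Thus $N\nu\le v_0\le8N\nu$. Consequently $\ell_0=\ln v_0$ crosses $[-a_0,a_0]$ on an interval of values of $\ln\nu$ of length $2a_0+\ln8\le2^{s+1}(T+5)$.

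*Property (c).* We have $\ell_j=\ln(1+e^{|\ell_{j-1}|})-a_j-1$. So $\ell_j\ge a_j$ when $|\ell_{j-1}|\ge a_{j-1}$, and $\ell_j\le-a_j$ when $\ell_{j-1}=0$. Each crossing of $[-a_{j-1},a_{j-1}]$ by $\ell_{j-1}$ therefore contains two crossings of $[-a_j,a_j]$ by $\ell_j$, on intervals with disjoint interiors.

As $a_s=T+3$, relation (5.1) gives $2^s$ crossings of $[-T,0]$ by $\ln\mu(\nu)$. Multiplying the objective by a constant moves the upper end of the range of $\nu$ to $1$. ∎

## 6. Sharp Bounds for Updating Schemes

Fix $\kappa>1$. In this section the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\kappa$.

A positive definite matrix $P$ is a *$\kappa$-preconditioner* of $H$ if $\gamma H\preceq P\preceq\kappa\gamma H$ for some $\gamma>0$. Multiplication by a scalar will be free, so we measure changes by
$$\operatorname{dist}(P,P')=\min_{\gamma>0}\operatorname{rank}(P'-\gamma P).$$
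This function is symmetric and satisfies the triangle inequality.

An *updating sequence* for $[e^{-T},1]$ is a function $P(\mu)$ with finitely many constant pieces, such that $P(\mu)$ is a $\kappa$-preconditioner of $H(\mu)$ for all $\mu$ in the interval. The matrices need not have the form $A\tilde DA^T$, and they may be chosen with knowledge of the whole path.

Let $\varphi$ be concave and nondecreasing on the nonnegative integers, with $\varphi(0)=0<\varphi(1)$. The *cost* of an updating sequence is the sum of $\varphi(\operatorname{dist}(P,P'))$ over its jumps from $P$ to $P'$. Since $\varphi$ is subadditive, splitting a jump cannot lower the cost. We put
$$\Psi_n=\Big(\sum_{r=1}^n\frac{\varphi(r)^2}{r^2}\Big)^{1/2}.$$
As $\varphi(r)/r$ is nonincreasing, $\Psi_N\le\sqrt{N/n}\,\Psi_n$ for $N\ge n$.

Every run of algorithm 3.1 of [13] gives an updating sequence with $\kappa=3$, whatever rule selects the approximations $\tilde x,\tilde z$. Indeed, its step 2 keeps $\ln(\tilde x_i/\tilde z_i)$ within $\ln(11/9)$ of $\ln(x_i/z_i)$. By proposition 2.2 (a) and (c), $\ln(\tilde x_i/\tilde z_i)$ is then within $0.43$ of $\ln d_i(\mu)$ for all $\mu$ between the current parameter and the next.

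**Lemma 6.1:** *Let $P,P'$ be $\kappa$-preconditioners of $H,H'$. Suppose that the principal submatrices of $H$ and $H'$ on some index set are positive multiples of diagonal matrices $D$ and $D'$. If $d_i'/d_i\ge2\kappa$ for $r$ indices, and $d'_i/d_i\le1/(2\kappa)$ for $r$ others, then $\operatorname{dist}(P,P')\ge r$.*

*Proof:* Rescale $P$ and $P'$ so that their submatrices $P_0,P_0'$ on this index set satisfy $D\preceq P_0\preceq\kappa D$ and $D'\preceq P_0'\preceq\kappa D'$. If $\gamma\le1$, then $P'_0-\gamma P_0\succeq D'-\kappa D$ is positive definite on the first $r$ indices. If $\gamma\ge1$, then $\gamma P_0-P'_0\succeq D-\kappa D'$ is positive definite on the other $r$. ∎

**Theorem 6.2:**

(a) *For every $n$, every $\varphi$ as above and $2\le T\le2^n$, there is a linear program with $O(n)$ variables on which every updating sequence for $[e^{-T},1]$ costs at least $T\sqrt n\,\Psi_n/900$.*

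(b) *For every $T>0$, every linear program with $N$ variables has an updating sequence for $[e^{-T},1]$ of cost at most $40\,T\sqrt N\,\Psi_N/\ln\kappa$.*

*Proof of (a):* We let coordinates oscillate at many frequencies at once. Write $\Psi=\Psi_n$. For $r=1,\dots,n$, let $\tau_r$ be the least power of two that is at least $\min\{r\Psi/\varphi(r),\sqrt n\}$. This minimum is at least $1$ and is nondecreasing in $r$. Moreover,
$$\sum_r\tau_r^{-2}\le2,\qquad\tau_r\le\frac{2r\Psi}{\varphi(r)},\qquad\tau_r\le K:=\lfloor2\sqrt n\rfloor .$$
Let $\chi(t)$ be the distance from $t$ to the nearest even integer. Define $d^0,\dots,d^K\in\mathbb R^{2n}$ by
$$d_r^k=(2\kappa)^{\chi(k/\tau_r)},\qquad d_{n+r}^k=1/d_r^k .$$
Conditions (3.1) and (3.2) hold with $\beta=2\ln(2\kappa)$ and $R=\sqrt{2\kappa}$. Theorem 4.1, with $h=1/\sqrt n$ and $B=I$, gives a problem $(P)$ with $O(n)$ variables that realizes this sequence within $[e^{-2},1]$.

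Let $P_k$ be a $\kappa$-preconditioner of $H(\mu_k)$, and let $m_k=\operatorname{dist}(P_{k-1},P_k)$. Fix $r$ and an interval between two consecutive multiples of $\tau_r$ in $[0,K]$. Let $m$ be the sum of the $m_k$ over the steps in this interval.

For a power of two $\tau\le\tau_r$, let $\sigma_\tau$ be the number of $i\le n$ with $\tau_i=\tau$. The interval splits into $\tau_r/\tau$ parts of length $\tau$. By lemma 6.1, each part contributes at least $\sigma_\tau$ to $m$. Hence
$$r\le\sum_{\tau\le\tau_r}\sigma_\tau\le\sum_{\tau\le\tau_r}\frac{\tau}{\tau_r}\,m\le2m .$$
There are at least $K/(2\tau_r)$ such intervals, so
$$\sum_k\min(m_k,r)\ \ge\ \frac{K}{2\tau_r}\cdot\frac r2\ \ge\ \frac{K\varphi(r)}{8\Psi}.\tag{6.1}$$

Put $f_r=\varphi(r)-\varphi(r-1)$ for $r\le n$, and $f_{n+1}=0$. Then
$$\varphi(m)\ge\sum_{r\le n}(f_r-f_{r+1})\min(m,r),$$
and the coefficients are nonnegative. By (6.1), summation by parts, and Hardy's inequality $\Psi^2\le4\sum_rf_r^2$,
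$$\sum_k\varphi(m_k)\ \ge\ \frac K{8\Psi}\sum_rf_r^2\ \ge\ \frac{K\Psi}{32}\ \ge\ \frac{\sqrt n\,\Psi}{32}.\tag{6.2}$$
This proves (a) for $T<28$.

For $T\ge28$, apply theorem 5.1 to $(P)$ and the interval $[e^{-2},1]$, with $s=\lfloor\log_2(T/14)\rfloor\le n$. We obtain $2^s\ge T/28$ crossings within $[e^{-T},1]$. Each crossing passes through $\mu_0,\dots,\mu_K$ in direct or reverse order.

The rows $[\,I\ \ {-I}\ \ 0\,]$ have zero right-hand side, so in $(P')$ they involve only $x$. When $\mu(\nu)=\mu_k$, they give a principal submatrix of the normal matrix that is proportional to $D^k$. Thus (6.2) applies to every crossing, and the total cost is at least $T\sqrt n\,\Psi/896$.

*Proof of (b):* We round refresh times to dyadic grids, as in the schedule described in [12]. Write $\Psi=\Psi_N$. Let $\lambda=(\ln\kappa)/10$, $K=\lfloor T\sqrt N/\lambda\rfloor$ and $\mu_k=e^{-k\lambda/\sqrt N}$. Put
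$$\epsilon_i^k=|\ln d_i(\mu_k)-\ln d_i(\mu_{k-1})|/\lambda .$$
By proposition 2.2 (a), $\sum_i(\epsilon_i^k)^2\le1$.

For each $i$, cut $\{1,\dots,K\}$ greedily into intervals on which the sum of the $\epsilon_i^k$ lies in $[1,2)$, and a remainder with sum below $1$. An interval is of *class* $j$ if its length lies in $[2^j,2^{j+1})$. Start with $\tilde d=d(1)$. In each interval of class $j$, reset $\tilde d_i$ to $d_i(\mu_k)$ at one multiple $k$ of $2^j$.

The time since the last reset of $\tilde d_i$ meets at most two of the pieces. Allowing for the motion between grid points, we get $|\ln\tilde d_i-\ln d_i(\mu)|\le5\lambda$ for all $\mu$. So $A\tilde DA^T$ is an updating sequence.

On an interval of class $j$, the squares $(\epsilon_i^k)^2$ sum to at least $2^{-j-1}$. The total numbers $n_j$ of intervals of class $j$ therefore satisfy $\sum_jn_j2^{-j}\le2K$.

Let $s_j$ be the number of $r\le N$ with $\varphi(r)/r>2^{-j}\Psi$. Then $\varphi(m)\le\varphi(s_j)+2^{-j}\Psi m$ for all $m\le N$. Resets of class $j$ occur at no more than $2^{-j}K$ times. By subadditivity, the cost is at most
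$$K\sum_j2^{-j}\varphi(s_j)+\Psi\sum_jn_j2^{-j}.$$
Since $\varphi(s_j)\le\sum_{r\le s_j}\varphi(r)/r$, exchanging the order of summation gives
$$\sum_j2^{-j}\varphi(s_j)\le\sum_{r\le N}\frac{\varphi(r)}r\cdot\frac{2\varphi(r)}{r\Psi}=2\Psi .$$
The cost is thus at most $4K\Psi$. ∎

**Corollary 6.3:** *For linear programs with $O(n)$ variables and $2\le T\le2^n$, the worst-case cost of the best updating sequence for $[e^{-T},1]$ is*

(a) *$\Theta(n^3T)$ if a change of rank $r$ costs $n^2r$;*

(b) *$\Theta(n^{3.5}T)$ if every change costs $n^3$;*

(c) *$\Theta(T\sqrt{n\log n})$ if a change of rank $r$ costs $\sqrt r$.*

Parts (a) and (b) are the two operation counts of [13]. The lower bound in (a) also follows from the steady drift of the scalings. The other two need oscillation, and (c) needs it at many frequencies simultaneously. A quantity of the form $\Psi_n$ appears, with an additional logarithmic factor, in the amortized upper bound of [4].

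Fast implementations also apply a low-rank correction to a stored factorization without rebuilding it. One might hope to save further by returning to old factorizations. Call a set $\mathcal F$ of positive definite matrices an *$r$-library* for $[e^{-T},1]$ if, for each $\mu$ in this interval, $H(\mu)$ has a $\kappa$-preconditioner at distance at most $r$ from some member of $\mathcal F$.

**Theorem 6.4:**

(a) *For $1\le r\le n$ and $1\le T\le\sqrt{rn}$, there is a linear program with $O(n)$ variables on which every $r$-library for $[e^{-T},1]$ has more than $T\sqrt{n/r}$ members.*

(b) *For $r\ge1$ and $T>0$, every linear program with $N$ variables has an $r$-library for $[e^{-T},1]$ with at most $1+2T\sqrt{N/r}/\ln\kappa$ members.*

*Proof:* (a) Let $h=\sqrt{r/n}$, $K=\lfloor T/h\rfloor\le n$ and $q=\lceil2n/r\rceil\ge2$. Among the words of length $12r$ over $q$ letters, a Hamming ball of radius $2r$ has at most
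$$\binom{12r}{2r}q^{2r}\le(6e)^{2r}q^{2r}\le q^{11r}$$
elements. A greedy choice therefore gives at least $q^r\ge qr\ge K+1$ words, any two of which differ in more than $2r$ positions. Number $K+1$ of them from $0$ to $K$.

Use one coordinate for each pair of a position and a letter. There are $12rq\le36n$ coordinates. Let $d^k$ equal $2\kappa$ on the pairs that occur in word $k$, and $1$ elsewhere. Conditions (3.1) and (3.2) hold with $\beta^2=24r\ln^2(2\kappa)$ and $R=\sqrt{2\kappa}$. Theorem 4.1 with $B=I$ realizes the sequence with $O(n)$ variables.

By lemma 6.1, preconditioners of $H(\mu_k)$ and $H(\mu_l)$ are at distance more than $2r$ whenever $k\ne l$. No member of a library serves two of these $K+1$ matrices.

(b) Let $\lambda=(\ln\kappa)/2$. Store $H$ on a grid of spacing $\lambda\sqrt{r/N}$ in $\ln\mu$, starting at $\mu=1$. By proposition 2.2 (a), at most $r$ entries of $\ln d(\mu)$ differ by more than $\lambda$ from their values at the preceding grid point. Correcting these entries gives a $\kappa$-preconditioner. ∎

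## 7. Remarks and Extensions

(1) Our examples have real data, and we do not bound their encoding length. The results are stated in terms of $T$, the logarithm of the reduction of the barrier parameter. This is the quantity that the analysis of [13] bounds by $O(L)$. We have not tried to reduce the numerical constants.

(2) The factor $R$ in theorem 4.1 cannot be dropped. Take $K=h=1$ and $d^1=R^2d^0$, so that $\beta^2/h^2=4n\ln^2R$. Proposition 2.2 (b) then forces $N\ge nR/3$. We do not characterize the realizable sequences when $R$ grows with $n$.

(3) The schedule in theorem 6.2 (b) looks ahead along the path. It shows that the lower bound is best possible for updating sequences as we have defined them. For $\varphi(r)=r$, the scheme of [13] attains the bound without looking ahead. We do not claim that this is possible for every $\varphi$.

### 7.1. Convex Quadratic Programming

Add a term $\frac12x^TQx$ to the objective, with $Q$ positive semidefinite. The normal matrix becomes $A(Q+D^{-1})^{-1}A^T$.

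In the proof of proposition 2.2 (a) we now have $u^Tv\ge0$, so $\|u-v\|\le\sqrt N$ and that statement remains true. Changing $r$ entries of $D$ changes the normal matrix by rank at most $r$. An entrywise approximation of $D$ gives a spectral approximation of the normal matrix with the same factor.

Hence theorems 6.2 (b) and 6.4 (b) hold for convex quadratic programs. The lower bounds apply with $Q=0$, so the worst-case orders are the same as for linear programming, in the same ranges of $T$.
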